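# On recombining batches of tall data without asymptotic normality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Scalable Bayesian computation faces two difficulties. Divide-and-conquer methods deteriorate as the number of batches grows, and subsampling methods are mostly justified when the posterior is nearly Gaussian. We address both for well-specified log-concave models in which the Hellinger distance grows at most linearly along lines and satisfies a mild continuity condition. This class contains linear regression with any log-concave noise and any integrable covariates. No smoothness, identifiability or Bernstein-von Mises approximation is required.

First, we give an algorithm in which each machine reads its batch once and sends one vector and $\tilde O(d^2/\varepsilon^2)$ weighted data points, where $d$ is the dimension and the growth constant is held fixed. With high probability under the model, the pooled messages determine the posterior within $\varepsilon$ in total variation. The bound on each message does not depend on the number of batches, and depends only polylogarithmically on the number $n$ of observations. Second, after one pass over the data, a subsampling step gives independent draws of accuracy $\delta$ at the price of reading $d^2\,\mathrm{polylog}(n/\delta)$ observations each. Both algorithms call a log-concave sampler on the retained points. Finally, we show that the order $d^2/\varepsilon^2$ is optimal up to logarithms, and that without the growth condition even a well-specified logistic regression can require a message of order $n$ bits.

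## 1 Introduction

When a dataset has a large number $n$ of observations, Markov chain Monte Carlo (MCMC) is expensive because every iteration visits all of them. Bardenet, Doucet and Holmes (2015) reviewed the two main remedies and identified an open problem for each.

Divide-and-conquer methods process batches separately. They lack a way of recombining the results that remains accurate when there are many batches. Subsampling methods visit few observations per iteration. They were seen to give large gains only where the Bernstein-von Mises approximation is accurate, and there a Gaussian fit is cheaper.

We solve both problems for a class of well-specified log-concave models, using a single construction. The class is defined by a condition that does not involve derivatives: moving $\lambda$ times further along a line in parameter space should multiply the Hellinger distance by at most $O(\lambda)$. Regression with uniform noise satisfies this condition, although its likelihood is discontinuous and its posterior has no Gaussian limit. Logistic regression with rare events can violate it badly, although its likelihood is analytic, and we prove that its data may then be incompressible.

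Our machines send a few weighted observations rather than posterior draws. Draws are used locally, to decide which observations to send. The main result is that the size of this message need not grow with the number of batches, even though the errors of all batches add up. Batches may have any sizes and may follow different observation models.

Section 2 gives the assumptions and running examples, and Section 3 reviews earlier work. Section 4 presents the algorithm, the recombination theorem and its consequence for subsampling. Section 5 contains two lower bounds. Proofs are in the appendices.

## 2 Bayesian inference with log-concave likelihoods

### 2.1 Setting

Let $p$ be a prior density on $\mathbb R^d$ and $\Theta=\{p>0\}$. We scale the parameter so that $\mathbb E_p\|\theta\|\le1$. Given $\theta\sim p$, the observations $x_1,\dots,x_n$, with $n\ge2$, are independent with densities $p_i(\cdot\mid\theta)$. They are split into $B$ fixed batches, and $p_i$ depends on $i$ only through its batch.

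Each $p_i(\cdot\mid\theta)$ is a probability density for $\theta$ in a convex set containing $\Theta$, and is zero for other $\theta$. We write $f_i(\theta)=-\log p_i(x_i\mid\theta)$. The posterior is
$$\pi(\theta)\propto p(\theta)\exp\Big(-\sum_{i=1}^nf_i(\theta)\Big).$$
Unless stated otherwise, probabilities refer to the joint law of $\theta$, the data and the randomness of the algorithm.

Two distributions $\mu,\nu$ are *$(\varepsilon,\delta)$-close* if, for every Borel set $\Gamma$,
$$\mu(\Gamma)\le e^\varepsilon\nu(\Gamma)+\delta\quad\text{and}\quad\nu(\Gamma)\le e^\varepsilon\mu(\Gamma)+\delta .$$
This implies $\|\mu-\nu\|_{\rm TV}\le\varepsilon+\delta$. It also controls small probabilities in relative terms.

### 2.2 Assumptions

Let $h_i(\theta,\theta')=\|\sqrt{p_i(\cdot\mid\theta)}-\sqrt{p_i(\cdot\mid\theta')}\|_2$ be the Hellinger distance for one observation. We assume the following for all $i$.

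**(A1)** The prior is log-concave, and $f_i:\mathbb R^d\to(-\infty,\infty]$ is convex for every value of $x_i$.

**(A2)** There is $A\ge1$ such that, for $\theta,\theta'\in\Theta$ and $|\lambda|\ge1$,
$$h_i\big(\theta,\theta+\lambda(\theta'-\theta)\big)\le A|\lambda|\,h_i(\theta,\theta').$$

**(A3)** There is $R\ge1$ such that $h_i^2(\theta,\theta')\le R\|\theta-\theta'\|$ for $\theta,\theta'\in\Theta$.

The constant $R$ will enter only through its logarithm. The notation $\tilde O$ hides universal constants and powers of $\log(nR/\delta)$, where $\delta$ is the failure probability.

### 2.3 Running examples

Our first example is regression. An observation is $x=(z,y)$, with
$$y=z^T\theta+e,\tag{1}$$
where the noise $e\in\mathbb R^q$ has a known log-concave density $\varphi$ and is independent of the $d\times q$ covariate matrix $z$. The law of $z$ need not be known.

Our second example has $q=1$ and an unknown noise scale. Here $\theta=(\alpha,\beta)$ with $\alpha>0$, and
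$$p(y\mid z,\theta)=\alpha\,\varphi(\alpha y-z^T\beta).\tag{2}$$

**Proposition 2.1.** *For every log-concave $\varphi$ and every law of $z$, both models have convex $f_i$. Model (1) satisfies (A2) with $A=2$, and model (2) satisfies it with a universal constant. If $\mathbb E\|z\|<\infty$, then (A3) holds for (1). It then also holds for (2), provided that $\Theta$ is bounded and $\alpha$ is bounded away from zero on $\Theta$.*

The proof is in Appendix E. Model (1) covers Laplace and asymmetric Laplace noise, whose likelihoods are not differentiable. After taking logarithms, it covers the gamma regression of Bardenet et al. (2015). It also covers uniform and exponential noise, for which posteriors typically contract at rate $1/n$ and have non-Gaussian limits (Chernozhukov and Hong, 2004). Covariates may be collinear or heavy-tailed, or so sparse that some coefficients are informed by a handful of observations.

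## 3 Existing approaches

### 3.1 Divide-and-conquer approaches

Averaging draws across batches (Scott et al., 2016) is exact for Gaussian batch posteriors. Multiplying density estimates (Neiswanger et al., 2014) applies more widely, but its error bound is exponential in $B$. Bayesian fusion (Dai et al., 2023) targets the exact product. It requires smooth batch posteriors and evaluates their derivatives during recombination. Limited overlap between batch posteriors remains a difficulty for recent methods that use draws alone (Carlotti et al., 2026). Jordan et al. (2019) obtain total variation guarantees from a gradient-corrected surrogate likelihood, for regular low-dimensional models.

### 3.2 Subsampling approaches

Taylor proxies for the log-likelihood underlie the samplers of Bardenet et al. (2015), Quiroz et al. (2019), Bierkens et al. (2019) and Cornish et al. (2019). Their cost bounds rely on smoothness and on concentration at rate $n^{-1/2}$. Lee et al. (2019) obtain online samplers with polylogarithmic dependence on $n$ under related assumptions, at a cost polynomial in the inverse accuracy.

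Zhao and Tang (2026) use subgradient proxies for non-smooth Lipschitz losses with a smooth population risk. They do not need a well-specified model. For discontinuous subgradients, however, their bound requires minibatches larger than $\sqrt n$. Johndrow et al. (2020) argue that subsampling helps little unless the control variates almost determine the posterior.

### 3.3 Summaries of the data

Polynomial summaries are available for smooth generalized linear models (Huggins et al., 2017). Weighted subsets, or coresets, can be selected by sensitivity sampling (Langberg and Schulman, 2010; Huggins et al., 2016).

Campbell (2024) shows that plain importance weighting needs a constant fraction of the data to approximate a posterior. He also shows that optimized weights give polylogarithmic size under an alignment assumption, asymptotically in $n$. Munteanu et al. (2018) prove that the logistic loss cannot be compressed on worst-case datasets.

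To our knowledge, no earlier method has a guarantee that is uniform in $B$, polynomial in $d$ and valid for non-regular models.

## 4 A recombination rule that is uniform in the number of batches

### 4.1 Summarizing a batch

Fix $\varepsilon,\delta\in(0,1/8]$. With large universal constants $C_0$ and $C_1$, set
$$\Lambda=C_0\log\frac{nR}{\delta},\qquad k=\lceil4\Lambda\rceil,\qquad L=42\Lambda,\qquad M=C_1\frac{A^2d\Lambda^3}{\varepsilon^2}.$$
We measure curvature by the second difference
$$\Delta_i(\theta,u)=f_i(\theta+u)+f_i(\theta-u)-2f_i(\theta)\ \ge0 .$$
A *summary* consists of a vector $g$ and some observations with weights $w_i>0$. It defines the log-concave *summary posterior*
$$\tilde\pi(\theta)\propto p(\theta)\exp\Big(-g^T\theta-\sum_{i:\,w_i>0}w_if_i(\theta)\Big).\tag{3}$$

Each machine runs the procedure of Figure 1 on its batch, relabelled $x_1,\dots,x_m$. It uses the whole prior. To recombine the summaries, we pool the weighted observations, add the vectors $g$, and apply (3).

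> **Summarize**$(x_1,\dots,x_m)$
>
> 1. Set $g=0$. Declare $x_1$ heavy, with $s_1=w_1=1$.
> 2. For each stage $r=1,2,4,\dots$ with $r<m$, do Steps 3 and 4.
> 3. Draw *probes* $\theta_\star,t_1,\dots,t_k$ independently from the summary posterior of $x_1,\dots,x_r$. Set $u_j=L(t_j-\theta_\star)$.
> 4. For $i=r+1,\dots,\min(2r,m)$:
>    - If $f_i(\theta_\star)=\infty$, or if $f_i(\theta_\star\pm u_j)>f_i(\theta_\star)+1/2$ for some $j$ and some sign, declare $x_i$ *heavy*. Set $s_i=w_i=1$.
>    - Otherwise declare $x_i$ *light*. Set $s_i=\max_j\Delta_i(\theta_\star,u_j)$ and $q_i=\min(1,Ms_i)$. Set $w_i=1/q_i$ with probability $q_i$, and $w_i=0$ otherwise. Take a subgradient $g_i$ of $f_i$ at $\theta_\star$, and add $(1-w_i)g_i$ to $g$.
> 5. Return $g$ and the pairs $(x_i,w_i)$ with $w_i>0$.

*Figure 1: The procedure run on each batch.*

We always have $0\le s_i\le1$. The subgradient exists almost surely, because $\theta_\star$ has a density given the data and the boundary of a convex set has measure zero. If (3) is not integrable in Step 3, we draw from the prior instead. This happens only on the failure event below.

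For a light point, let
$$D_i(\theta)=f_i(\theta)-f_i(\theta_\star)-g_i^T(\theta-\theta_\star)\ \ge0$$
be the residual above the tangent plane. The summary keeps every tangent plane and replaces $D_i$ by $w_iD_i$, with $0\cdot\infty=0$.

Tangent proxies, and renewing them along the way, come from the subsampling literature of Section 3.2. Using the current summary to set later sampling probabilities is familiar from online row sampling (Cohen et al., 2016). Our contributions are the scores $s_i$ and their analysis.

### 4.2 The main result

**Theorem 4.1.** *Assume (A1)–(A3). For any number of batches and any batch sizes, the following holds with probability at least $1-\delta$.*

1. *Every summary contains $O(A^4d^2\Lambda^8/\varepsilon^2)$ observations, with a universal implied constant.*
2. *The recombined summary posterior is $(\varepsilon,\delta)$-close to $\pi$.*

*Each machine makes one pass. It uses $O(\Lambda)$ likelihood values and at most one subgradient per observation, together with $O(\Lambda^2)$ draws from its own summary posteriors.*

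The proof is in Appendix A. We treat drawing from a summary posterior as a subroutine, which touches only the retained points. Since (3) is log-concave, the polynomial-time samplers of Lovász and Vempala (2006) apply under their usual oracle assumptions. If each draw has total variation error $\zeta$, the failure probability increases by at most $\zeta$ times the number of draws.

The proof has three parts.

- Log-concavity turns $O(\Lambda)$ evaluations at dilated probes into a bound $D_i\le s_i$ that holds at the true parameter with overwhelming probability. A draw from the full posterior has the same joint law with the data as the true parameter. The bound therefore holds where the full posterior lives, although no machine knows where that is.
- The expectation of a truncated second difference is controlled by Hellinger distances. With (A2), this gives $\sum s_i=\tilde O(A^2d)$ within each batch.
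- Over all batches, the scores may add up to order $Bd$. But only the variation of the error across the full posterior matters. We bound the variance of this variation by second differences at the scale of the full posterior, whatever scale was used to compute $s_i$. This removes the dependence on $B$.

### 4.3 Other priors and fixed parameters

The log-concave prior can serve as a working prior only.

**Corollary 4.2.** *Assume (A1)–(A3).*

*(i) Let $p'\le\kappa p$ be any prior density, and let the data be generated with $\theta\sim p'$. Run the algorithm with prior $p$ and with $\delta^2/(10\kappa)$ in place of $\delta$. With probability at least $1-2\delta$, the size bound holds, and substituting $p'$ for $p$ in the recombined (3) gives a distribution that is $(2\varepsilon,\delta)$-close to the posterior under $p'$.*

*(ii) Let the data be generated from a fixed $\theta_0\in\Theta$. Let $b$ be the prior mass of the ball of radius $\delta^2/(nR)$ around $\theta_0$. If the algorithm is run with $b\delta$ in place of $\delta$, the conclusions of Theorem 4.1 hold with probability at least $1-2\delta$.*

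The proof is in Appendix A.5. Part (i) allows multimodal posteriors, at a cost polynomial in $\log\kappa$. In part (ii), $\log(1/b)$ is typically $\tilde O(d)$, so the messages remain polynomial in $d$.

### 4.4 Removing the dependence on $\varepsilon$ by subsampling

Suppose now that there is one batch, and that the data and the scores $s_i$ remain accessible after the pass. We can then correct a coarse summary by rejection.

Let $S=O(A^2d\Lambda^5)$ be the bound on $\sum_is_i$ obtained in Appendix A.4. Run the algorithm with $\varepsilon=1/8$, increasing $M$ if necessary so that $M\ge\Lambda S$. To produce a draw, repeat the following until acceptance.

1. Draw $t\sim\tilde\pi$.
2. Draw independent $N_i\sim\mathrm{Poisson}(Ms_i)$ for the light points with $s_i>0$, and set
$$Z(t)=\prod_i\Big(1-\frac{\min(D_i(t),s_i)}{Ms_i}\Big)^{N_i}.$$
3. Accept $t$ with probability $\min\big\{1,\ e^{-3}Z(t)\exp\big(\sum_{i\text{ light}}w_iD_i(t)\big)\big\}$.

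Step 2 is a Poisson estimator (Beskos et al., 2006; Zhang and De Sa, 2019). It is implemented by drawing a Poisson number of indices with probabilities proportional to $s_i$.

**Theorem 4.3.** *Assume (A1)–(A3). With probability at least $1-\delta$ over the data and the pass, this procedure returns independent draws from a law within $\delta$ of $\pi$ in total variation. The summary has $O(A^4d^2\Lambda^{11})$ points. In expectation, each output uses $O(1)$ draws from $\tilde\pi$ and reads $O(A^4d^2\Lambda^{11})$ further observations.*

The proof is in Appendix B. For the running examples, the number of observations read per independent draw is thus polylogarithmic in $n$, whatever the shape of the posterior.

## 5 Limits on summaries

In this section, an encoder sees the whole dataset and sends one of $2^m$ messages. A decoder turns the message into a distribution $Q$. They may share random bits and use unlimited computation.

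### 5.1 The size of the message

**Proposition 5.1.** *Let $d$ be large enough and $d^2\le n\le e^{d/40}$. Set $\varepsilon_0=d/(8\sqrt n\log n)$. There is a model of the form (1), with standard Gaussian prior and covariates and smooth log-concave noise, for which the following holds. If*
$$m\le\frac n{2000}=\frac{d^2}{128000\,\varepsilon_0^2\log^2n},$$
*then $\|Q-\pi\|_{\rm TV}\ge\varepsilon_0/50$ with probability at least $1/20$, even if the decoder is given all the covariates.*

The proof is in Appendix C. Given the covariates, a summary with $K$ points consists of $O(K+d)$ numbers. Counting a logarithmic number of bits per number, the order $d^2/\varepsilon^2$ in Theorem 4.1 is therefore optimal up to logarithms, already for one batch.

Together with Theorem 4.3, this shows what subsampling adds to a good control variate. A fixed summary needs a size polynomial in the inverse accuracy. Fresh subsamples need only a polylogarithmic size.

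### 5.2 The growth condition

**Proposition 5.2.** *Let $n$ be large enough and $d=\lceil\log^6n\rceil$. Let $b$ be the upper $1/n$ quantile of $\mathcal N(0,1)$. Consider logistic regression with $\theta\sim\mathcal N(0,I_d)$, $z_i\sim\mathcal N(0,I_d)$ and*
$$\mathbb P(y_i=1\mid z_i,\theta)=\big(1+e^{-(z_i^T\theta-b\sqrt d)}\big)^{-1}.$$
*If $m\le n/10^5$ and the decoder sees only the message, then $\|Q-\pi\|_{\rm TV}\ge1/3$ with probability at least $1/4$.*

The proof is in Appendix D. This model is well specified and satisfies (A1) and (A3), with $d$ and $R$ polylogarithmic in $n$. Assumption (A2) therefore cannot be dropped from Theorem 4.1.

## 6 Discussion

For well-specified models satisfying (A1)–(A3), batches can be recombined after one round of communication, with messages whose size does not depend on the number of batches. The same summaries make subsampling effective without a Gaussian approximation. The lower bounds show that the rate is essentially optimal, and that smoothness cannot replace the growth condition.

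Three limitations remain. The logarithmic factors and constants are large, and we have not tested the method numerically. Correct specification is used in an essential way, to ensure that a batch anticipates the location of the full posterior. Finally, the likelihood must be log-concave, which excludes mixture models. It would be useful to know which of the last two restrictions can be lifted with further rounds of communication.

## Appendix A: proof of Theorem 4.1

Put $\eta=e^{-\Lambda}$. Throughout, $\theta$ is the true parameter. For a set $I$ of indices, $\pi_I$ is the posterior given $x_I$, and $h_I^2=\sum_{i\in I}h_i^2$.

We will use the following fact. If $Y_i\in[0,1]$ is an adapted sequence, then $e^y\le1+2y$ on $[0,1]$ gives
$$\mathbb E\exp\Big(\sum_iY_i-2\sum_i\mathbb E[Y_i\mid\text{past}]\Big)\le1.\tag{4}$$

### A.1 Three tools

The first tool is the sharp form of Borell's lemma (Lovász and Simonovits, 1993; Guédon, 1999). If $\mu$ is a log-concave probability measure and $C=-C$ is convex, then
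$$\mu\big((tC)^c\big)\le\mu(C^c)^{(t+1)/2},\qquad t\ge1.\tag{5}$$
By translation, the centre of symmetry may be any point.

**Lemma A.1.** *Let $\nu$ have a log-concave density, not assumed integrable. Let $C=-C$ be convex, with $0<\nu(C)<\infty$ and $\rho=\nu(3C\setminus C)/\nu(C)<1$. Then $\nu$ is finite and $\nu(C^c)\le\rho\,\nu(\mathbb R^d)$.*

*Proof.* For a probability measure, (5) with $t=3$ gives
$$\nu(3C\setminus C)\ge\nu(C^c)-\nu(C^c)^2=\nu(C)\nu(C^c).$$
In general, apply this to the normalized restrictions of $\nu$ to large balls and pass to the limit. ∎

**Lemma A.2.** *Let $\vartheta\in\Theta$, $u\in\mathbb R^d$ and $x_i\sim p_i(\cdot\mid\vartheta)$. Then*
$$\mathbb E\min(1,\Delta_i(\vartheta,u))\le3\big[h_i^2(\vartheta,\vartheta+u)+h_i^2(\vartheta,\vartheta-u)\big],$$
$$\mathbb P\big(f_i(\vartheta+u)>f_i(\vartheta)+1/2\big)\le21\,h_i^2(\vartheta,\vartheta+u).$$

*Proof.* Write $p_0$ and $p_\pm$ for the densities at $\vartheta$ and $\vartheta\pm u$. Convexity gives $p_0\ge\sqrt{p_+p_-}$. Hence $p_+p_-$ vanishes where $p_0$ does, and
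$$\mathbb E\big[1-e^{-\Delta_i(\vartheta,u)/2}\big]=1-\int\sqrt{p_+p_-}.$$
If both $p_\pm$ are probability densities, the right side is $\frac12\|\sqrt{p_+}-\sqrt{p_-}\|_2^2$. This is at most the bracket in the statement. If one of them is zero, the right side is $1$ and the bracket is at least $1$. Now use $\min(1,y)\le3(1-e^{-y/2})$.

On the event in the second claim, $(\sqrt{p_0}-\sqrt{p_+})^2\ge(1-e^{-1/4})^2p_0\ge p_0/21$. Integrating proves the claim. ∎

The last tool is a change of measure of a kind that is standard in posterior contraction theory (see Zhang, 2006).

**Lemma A.3.** *Fix $I$, and draw $\theta'\sim\pi_I$ independently of $\theta$ given $x_I$.*

*(a) With probability at least $1-3\eta$, we have $h_I^2(\theta,\theta')\le14d\Lambda$.*

*(b) Let $\psi_i(x,\vartheta,\vartheta')\in[0,1]$ be deterministic functions, and let $\bar\psi_i(\vartheta,\vartheta')$ be their means for $x\sim p_i(\cdot\mid\vartheta)$. With probability at least $1-2\eta$,*
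$$\sum_{i\in I}\psi_i(x_i,\theta,\theta')\le2\sum_{i\in I}\bar\psi_i(\theta,\theta')+7d\Lambda .$$

*Proof.* Let $P_\vartheta(x_I)$ be the likelihood and $\bar P(x_I)$ its prior average. Put $J=6d\Lambda$. We first show that
$$\mathbb P\big(P_\theta(x_I)>e^J\bar P(x_I)\big)\le\eta.\tag{6}$$

The ball of radius $4/\eta$ has prior mass at least $1-\eta/4$. Partition its intersection with $\Theta$ into $N\le(1536\,nR/\eta^3)^d\le e^{4d\Lambda}$ cells of diameter at most $\eta^2/(64nR)$. The cells of prior mass below $\eta/(4N)$ have total mass at most $\eta/4$.

Suppose that $\theta$ lies in one of the other cells, and let $P_c$ be the prior average of $P_\vartheta$ over that cell. Total variation between two product laws is at most $h_I$. So (A3) gives $\|P_\theta-P_c\|_{\rm TV}\le\eta/8$, and the event $P_\theta>2P_c$ has probability at most $\eta/4$. Outside this event,
$$\bar P\ge\frac{\eta}{4N}P_c\ge\frac{\eta}{8N}P_\theta\ge e^{-J}P_\theta .$$
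This proves (6). It also holds for $\theta'$, since $(\theta',x_I)$ and $(\theta,x_I)$ have the same law.

The joint density of $(\theta,\theta',x_I)$ is $p(\theta)p(\theta')P_\theta P_{\theta'}/\bar P$. Where both likelihoods are at most $e^J\bar P$, it is at most $e^Jp(\theta)p(\theta')\sqrt{P_\theta P_{\theta'}}$. Moreover, $\int\sqrt{P_\theta P_{\theta'}}\le e^{-h_I^2(\theta,\theta')/2}$. Hence
$$\mathbb P\big(h_I^2(\theta,\theta')>2(J+\Lambda)\big)\le2\eta+\eta,$$
which gives (a).

Where $P_{\theta'}\le e^J\bar P$, the joint density is at most $e^Jp(\theta)p(\theta')P_\theta$. Under the law $p(\theta)p(\theta')P_\theta$, (4) shows that the inequality in (b) fails with probability at most $e^{-7d\Lambda}\le e^{-J}\eta$. This gives (b). ∎

### A.2 The scores bound the residuals

For a light point with reference probe $\theta_\star$, define
$$C_i=\Big\{u:\ \Delta_i(\theta_\star,u)\le s_i,\ \ \max_\pm f_i(\theta_\star\pm u)\le f_i(\theta_\star)+\tfrac12\Big\}.$$
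This set is convex and symmetric. On $\theta_\star+C_i$, convexity gives $|f_i-f_i(\theta_\star)|\le1/2$. We also have $D_i\le s_i$ there, because
$$D_i(\theta_\star+u)+D_i(\theta_\star-u)=\Delta_i(\theta_\star,u).$$

**Lemma A.4.** *Let $x_i$ be processed at stage $r$ of its batch. Let $\pi_r$ and $\tilde\pi_r$ be the posterior and the summary posterior of the first $r$ points of that batch. Then*
$$\mathbb P\big(\|\tilde\pi_r-\pi_r\|_{\rm TV}\le\tfrac14,\ \ x_i\text{ is light},\ \ \theta\notin\theta_\star+C_i/7\big)\le2\eta .$$

*Proof.* Condition on the first $r$ points, the randomness of the earlier stages, $x_i$ and $\theta_\star$. We may assume that $\|\tilde\pi_r-\pi_r\|_{\rm TV}\le1/4$ and $f_i(\theta_\star)<\infty$.

Let $\chi(u)=\Delta_i(\theta_\star,u)$ if $\max_\pm f_i(\theta_\star\pm u)\le f_i(\theta_\star)+1/2$, and $\chi(u)=\infty$ otherwise. For a light point, $s_i=\max_j\chi(u_j)$ and $C_i=\{\chi\le s_i\}$.

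The variables $\chi(u_j)$ are independent and identically distributed. Their maximum is strictly below their lower $3/4$ quantile with probability at most $(3/4)^k\le\eta$. Outside this event, a light point satisfies $\tilde\pi_r(\theta_\star+C_i/L)\ge3/4$, and hence $\pi_r(\theta_\star+C_i/L)\ge1/2$. Then (5) with $t=6\Lambda$ gives
$$\pi_r\big((\theta_\star+C_i/7)^c\big)\le2^{-3\Lambda}\le\eta^2 .$$

Now condition on $t_1,\dots,t_k$ as well. The probes depend only on the first $r$ points and on independent randomness. So the conditional law of $\theta$ is the log-concave measure proportional to $\pi_re^{-f_i}$.

The factor $e^{-f_i}$ varies by a ratio of at most $e$ on $\theta_\star+C_i$. Lemma A.1, applied to $C_i/7$, therefore bounds the conditional probability of $\theta\notin\theta_\star+C_i/7$ by $e\eta^2/(1-\eta^2)\le\eta$. ∎

### A.3 Accuracy

The following deterministic lemma is the reason that $B$ does not appear in the result. Its right side does not involve the probes.

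**Lemma A.5.** *Let $x_i$ be light, and suppose that $D_i(\vartheta\pm v)\le s_i$. Put $N=\max_\pm D_i(\vartheta\pm v)-D_i(\vartheta)$ and $j_0=\lceil\log_4n\rceil$. Then, with $0/0=0$,*
$$\frac{N^2}{s_i}\le16\sum_{j=1}^{j_0}4^{-j}\min\big(1,\Delta_i(\vartheta,2^jv)\big)+\frac4n .$$

*Proof.* Convexity gives $D_i(\vartheta)\le s_i$ and $0\le N\le s_i$. Assume that $N>0$ and, by symmetry, that the maximum is attained at $\vartheta+v$. Choose $j\ge1$ with $2s_i/N\le2^j<4s_i/N$.

By convexity,
$$D_i(\vartheta+2^jv)\ge D_i(\vartheta)+2^jN\ge D_i(\vartheta)+2s_i.$$
The functions $D_i$ and $f_i$ have the same second differences, and $D_i\ge0$. Hence
$$\Delta_i(\vartheta,2^jv)\ge2s_i-D_i(\vartheta)\ge s_i .$$
Since $s_i\le1$, we obtain
$$N^2/s_i<16\cdot4^{-j}s_i\le16\cdot4^{-j}\min\big(1,\Delta_i(\vartheta,2^jv)\big).$$
If $j\le j_0$, this is a term of the sum. Otherwise it is at most $4/n$. ∎

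Let $I$ be a fixed union of initial segments of batches, and let $\tilde\pi_I$ be its recombined summary posterior. Call $I$ *accurate* if $\tilde\pi_I$ is well defined and $(\varepsilon,7\sqrt\eta)$-close to $\pi_I$. Their total variation distance is then at most $1/4$. Let $G_I$ be the event that every initial segment used to draw probes for the points of $I$ is accurate.

**Lemma A.6.** $\mathbb P(G_I\text{ holds and }I\text{ is not accurate})\le8n\sqrt\eta$.

*Proof.* Sums and conditions involving $D_i$ range over the light points of $I$. Let $V=C_2A^2d\Lambda^2$ for a large universal constant $C_2$. Define
$$N_i(v)=\max_\pm D_i(\theta\pm v)-D_i(\theta),$$
$$\mathcal K=\Big\{v:\ D_i(\theta\pm v)\le s_i\text{ for all }i,\ \ \sum_iN_i(v)^2/s_i\le V\Big\}.$$
If some $D_i(\theta)>s_i$, the set $\mathcal K$ is empty. Otherwise each $N_i$ is even, nonnegative and convex, so $\mathcal K$ is symmetric and convex. On $\mathcal K$, convexity also gives
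$$|D_i(\theta+v)-D_i(\theta)|\le N_i(v).$$

*Step 1: the posterior is concentrated on $\theta+\mathcal K/3$.* Draw $\theta'\sim\pi_I$ and put $v=3(\theta'-\theta)$. Replacing $\theta$ by $\theta'$ preserves the joint law with $x_I$ and the randomness of the algorithm. Lemma A.4 thus applies to both points.

Consequently, on $G_I$ and outside an event of probability $4n\eta$, both $\theta$ and $\theta'$ lie in $\theta_\star+C_i/7$ for every light $i$. In that case $\theta+v=3\theta'-2\theta$ and $\theta-v=4\theta-3\theta'$ lie in $\theta_\star+C_i$. So $D_i(\theta\pm v)\le s_i$.

For every $i\in I$, set
$$\psi_i(x_i,\theta,\theta')=\sum_{j=1}^{j_0}4^{-j}\min\big(1,\Delta_i(\theta,2^jv)\big)\in[0,1].$$
Lemma A.2 and (A2) give $\bar\psi_i\le54j_0A^2h_i^2(\theta,\theta')$. By Lemma A.3, outside a further event of probability $5\eta$,
$$\sum_{i\in I}\psi_i\le108j_0A^2\cdot14d\Lambda+7d\Lambda .$$
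Since $j_0\le\Lambda$, Lemma A.5 then shows that $v\in\mathcal K$. Hence $U=\pi_I((\theta+\mathcal K/3)^c)$ satisfies
$$\mathbb E[1_{G_I}U]\le(4n+5)\eta.\tag{7}$$

*Step 2: the error varies little on $\theta+\mathcal K$.* For $v\in\mathcal K$, let
$$\mathcal E(v)=\sum_i(w_i-1)\big(D_i(\theta+v)-D_i(\theta)\big).$$
Condition on $\theta$ and the data, fix $v\in\mathbb R^d$, and run the machines one after another.

Let $a_i=D_i(\theta+v)-D_i(\theta)$ if both residuals are at most $s_i$, and $a_i=0$ otherwise. Both $a_i$ and $s_i$ are determined before $w_i$ is drawn. The variable $Y_i=(w_i-1)a_i$ vanishes if $q_i\in\{0,1\}$. Otherwise it has conditional mean zero, absolute value at most $1/M$, and conditional variance at most $a_i^2/(Ms_i)$.

Using $e^y\le1+y+y^2$ for $|y|\le1$, we obtain
$$\mathbb E\exp\Big(\lambda\sum_iY_i-\frac{\lambda^2}M\sum_i\frac{a_i^2}{s_i}\Big)\le1,\qquad|\lambda|\le M.\tag{8}$$
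In particular, $\mathbb E[1_{\{v\in\mathcal K\}}e^{\lambda\mathcal E(v)}]\le e^{\lambda^2V/M}$.

Take $\lambda=\pm(1+4\Lambda/\varepsilon)$. If $C_1$ is large enough, then $|\lambda|\le M$ and $\lambda^2V/M\le\Lambda$. Therefore
$$\mathbb E\Big[1_{\{v\in\mathcal K,\ |\mathcal E(v)|>\varepsilon/2\}}\,e^{|\mathcal E(v)|}\Big]\le2e^{\Lambda-(|\lambda|-1)\varepsilon/2}=2\eta .$$
Let $T$ be the integral of the bracketed quantity against $\pi_I(\theta+v)\,dv$. By Fubini's theorem, $\mathbb ET\le2\eta$.

Put $\gamma=\sqrt\eta$. By (7) and Markov's inequality, the probability that $G_I$ holds and $T+U>\gamma$ is at most $8n\gamma$.

*Step 3: $T+U\le\gamma$ implies accuracy.* Let $\nu$ be the unnormalized measure (3) for $I$, scaled so that its density at $\theta+v$ is $\pi_I(\theta+v)e^{-\mathcal E(v)}$ for $v\in\mathcal K$. It is log-concave on all of $\mathbb R^d$. Set
$$H=\{\theta+v:\ v\in\mathcal K/3,\ |\mathcal E(v)|\le\varepsilon/2\}.$$
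Then
$$\pi_I(H)\ge1-\gamma,\qquad e^{-\varepsilon/2}(1-\gamma)\le\nu(H)\le e^{\varepsilon/2},\qquad\nu\big((\theta+\mathcal K)\setminus H\big)\le e^{\varepsilon/2}\gamma .$$

Lemma A.1, applied to $\mathcal K/3$, shows that $\nu$ is finite and that $\tilde\pi_I$ gives mass at most $2\gamma$ to the complement of $\theta+\mathcal K/3$. The last display then yields $\tilde\pi_I(H^c)\le4\gamma$.

It follows that $\nu(\mathbb R^d)$ lies between $e^{-\varepsilon/2}(1-\gamma)$ and $e^{\varepsilon/2}/(1-4\gamma)$. On $H$, we thus have
$$e^{-\varepsilon}(1-4\gamma)\,\pi_I\le\tilde\pi_I\le\frac{e^\varepsilon}{1-\gamma}\,\pi_I .$$
For $\gamma\le1/80$, these bounds give $(\varepsilon,7\gamma)$-closeness. ∎

Apply Lemma A.6 to the $n$ nonempty initial segments of the batches and to the full dataset. If one of these sets is not accurate, then a minimal inaccurate one satisfies $G_I$. So all of them are accurate, except with probability $8n(n+1)\sqrt\eta$. This proves the second claim of the theorem. The argument remains valid for any larger $M$.

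### A.4 Size

Consider stage $r$ of a batch, and write $h$ for the Hellinger distance of one of its observations. Put $\rho^2=14d\Lambda/r$.

Given $\theta$ and the past, each probe has law $\tilde\pi_r$. By Lemma A.3(a), the probability that the initial segment is accurate and a given probe $t$ has $h(\theta,t)>\rho$ is at most
$$3e^\varepsilon\eta+7\sqrt\eta\le11\sqrt\eta.$$

Suppose that all $k+1$ probes are within $\rho$ of $\theta$. Then (A2) gives $h(\theta_\star,\theta_\star\pm u_j)\le2AL\rho$. As a function of the observation, the score satisfies
$$s_i\le1_{\{\text{heavy}\}}+\sum_{j=1}^k\min\big(1,\Delta_i(\theta_\star,u_j)\big).$$
By Lemma A.2, its mean under $p_i(\cdot\mid\theta_\star)$ is at most $48k(2AL\rho)^2$. Since $0\le s_i\le1$, its mean under $p_i(\cdot\mid\theta)$ is at most twice this quantity plus $2h^2(\theta,\theta_\star)$. This is at most $400kA^2L^2\rho^2$.

The stage contains at most $r$ observations, which are independent given $\theta$ and the probes. By (4), their scores sum to $O(A^2d\Lambda^4)$, except with probability $\eta$. A batch has $O(\Lambda)$ stages. Hence, in every batch,
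$$\sum_is_i\le S=O(A^2d\Lambda^5).$$

The conditional probability of keeping $x_i$ is at most $Ms_i$. By (4) again, a batch keeps at most $2MS+\Lambda=O(A^4d^2\Lambda^8/\varepsilon^2)$ points, except with probability $\eta$.

There are at most $n$ stages and $n$ batches in total. All the failure probabilities add up to $O(n^2\Lambda\sqrt\eta)$. For large $C_0$, this is at most $\delta$, and so is $7\sqrt\eta$. The operation counts follow directly from Figure 1. ∎

### A.5 Proof of Corollary 4.2

For (i), put $r=p'/p\in[0,\kappa]$. Probabilities under $p'$ are at most $\kappa$ times those under $p$. So the conclusions of Theorem 4.1 fail with probability at most $\delta^2/10$.

When they hold, integrating over the level sets of $r$ gives
$$\int_\Gamma r\,d\tilde\pi\le e^\varepsilon\int_\Gamma r\,d\pi+\frac{\delta^2}{10},$$
and the same inequality with $\pi$ and $\tilde\pi$ exchanged. The normalizing constant $\int r\,d\pi$ is the ratio of the marginal likelihoods under $p'$ and $p$. Under $p'$, it is below $\delta$ with probability at most $\delta$. Outside that event, normalizing the two inequalities gives $(2\varepsilon,\delta)$-closeness.

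For (ii), the conclusions fail with probability at most $\delta$ when $\theta$ is drawn from the prior conditioned on the ball. By (A3), the resulting law of the data is within $\delta$ in total variation of its law under $\theta_0$. ∎

## Appendix B: proof of Theorem 4.3

Let $G$ be the event that all initial segments are accurate, that $\sum_is_i\le S$, and that at most $2MS+\Lambda$ points are kept. By Appendix A, it fails with probability $O(n^2\Lambda\sqrt\eta)$. Here $MS=O(A^4d^2\Lambda^{11})$.

With $i$ ranging over the light points, set
$$\mathcal D(t)=\sum_i(w_i-1)D_i(t),\qquad H=\{t:\ D_i(t)\le s_i\text{ for all }i,\ |\mathcal D(t)|\le2\}.$$
On $H$, the posterior $\pi$ is proportional to $\tilde\pi e^{\mathcal D}$.

For fixed $t$, inequality (8) also holds with $a_i=D_i(t)1_{\{D_i(t)\le s_i\}}$. On $G$, we have $\sum_ia_i^2/(Ms_i)\le1/\Lambda$. Taking $\lambda=\pm\Lambda$ and using Lemma A.4, we get
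$$\mathbb E[1_G\,\pi(H^c)]\le2n\eta+2\eta.$$
So, outside a further event of probability $4n\sqrt\eta$, we have $\pi(H^c)\le\sqrt\eta$. Accuracy then gives $\tilde\pi(H^c)\le9\sqrt\eta$. Fix such an outcome of the pass.

Let $t\in H$. The Poisson generating function gives $\mathbb EZ(t)=\exp(-\sum_iD_i(t))$. Put $\bar Z=Z/\mathbb EZ$. For $\lambda\ge1$, the inequality $(1-y)^\lambda\le1-\lambda y+\lambda^2y^2/2$ gives
$$\mathbb E\bar Z^\lambda\le\exp\Big(\frac{\lambda^2S}{2M}\Big)\le\exp\Big(\frac{\lambda^2}{2\Lambda}\Big).$$
With $\lambda=\Lambda$, it follows that $\mathbb E[\bar Z1_{\{\bar Z>e\}}]\le e\sqrt\eta$.

The proposal $t$ is accepted with probability $\mathbb E\min(1,\bar Ze^{\mathcal D(t)-3})$. The minimum has no effect when $\bar Z\le e$. This probability therefore lies between $(1-e\sqrt\eta)e^{\mathcal D(t)-3}$ and $e^{\mathcal D(t)-3}$.

Each attempt thus succeeds with probability at least $e^{-5}/2$. On $H$, the output density is proportional to $\pi$ up to a factor $1+O(\sqrt\eta)$. Both laws give mass $O(\sqrt\eta)$ to $H^c$. Their total variation distance is therefore $O(\sqrt\eta)\le\delta$. Finally, an attempt reads at most $MS$ further observations in expectation. ∎

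## Appendix C: proof of Proposition 5.1

Limits are taken as $d\to\infty$, uniformly in the allowed $n$. Norms of signed measures are total masses of their absolute values. We condition on any shared random bits.

Put $\tau^2=d/(8n\log n)$, so that $\varepsilon_0=\tau^2\sqrt n\to0$. Take
$$\varphi(e)\propto\exp\big(-e^2/2-\tau^2\cos(e/\tau)\big).$$
This density is log-concave, since the second derivative of $-\log\varphi$ is $1-\cos(e/\tau)$.

Let $\gamma_\mu=\mathcal N(\mu,\Sigma)$, where $\Sigma^{-1}=I+\sum_iz_iz_i^T$. Write $\gamma$ for this measure at $\mu=\Sigma\sum_iy_iz_i$. Then
$$\pi\propto e^{-W}\gamma,\qquad W(t)=\tau^2\sum_i\cos\big((y_i-z_i^Tt)/\tau\big).$$

The squared Hellinger distance between $\varphi$ and $\mathcal N(0,1)$ is $O(\tau^4)$. Generating the data with Gaussian noise therefore changes all probabilities by $O(\varepsilon_0)=o(1)$. We do so from now on, keeping $\pi$ as the same function of the data. Given $\theta$ and the covariates, the phases $y_i/\tau$ modulo $2\pi$ are then jointly within $O(ne^{-1/(2\tau^2)})=o(1)$ of independent uniform variables.

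*The perturbation is visible.* A draw from $\gamma$ now has the same joint law with the data as $\theta$. Also,
$$W(\theta)/\varepsilon_0=n^{-1/2}\sum_i\cos(e_i/\tau).$$
This variable has uniformly sub-Gaussian tails and converges in law to $\mathcal N(0,1/2)$. Hence $Y=\int|W|\,d\gamma$ satisfies $\mathbb EY\ge\varepsilon_0/2$ and $\mathbb EY^2\le\varepsilon_0^2$. Likewise, $\mathbb E\int|e^{-W}-1+W|\,d\gamma=O(\varepsilon_0^2)$.

By the Paley–Zygmund and Markov inequalities, with probability at least $1/16-o(1)$,
$$\int|W|\,d\gamma\ge\varepsilon_0/4,\qquad\int|e^{-W}-1+W|\,d\gamma=o(\varepsilon_0).\tag{9}$$

*No message predicts it.* With probability $1-o(1)$, we have $\Sigma^{-1}\preceq4nI$, $\|\mu\|\le n$, and $\|z_i-z_j\|^2\ge d$ for all $i\ne j$. The last claim uses $\mathbb P(\chi^2_d\le d/2)\le e^{-d/16}$ and $n\le e^{d/40}$.

For such covariates and any centre $\hat\mu$, the functions $t\mapsto e^{\mathrm iz_i^Tt/\tau}$ have pairwise inner products in $L^2(\gamma_{\hat\mu})$ of modulus at most $e^{-d/(8n\tau^2)}=1/n$. Their Gram matrix thus has norm at most $2$. So for any fixed function $|\xi|\le1$, the coefficients
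$$c_i=\int\xi(t)\,e^{-\mathrm iz_i^Tt/\tau}\,d\gamma_{\hat\mu}(t)$$
satisfy $\sum_i|c_i|^2\le2$. Now $\int\xi W\,d\gamma_{\hat\mu}=\tau^2\sum_i\mathrm{Re}(c_ie^{\mathrm iy_i/\tau})$. For uniform phases, Hoeffding's inequality gives
$$\mathbb P\Big(\Big|\int\xi W\,d\gamma_{\hat\mu}\Big|>\frac{\varepsilon_0}{20}\Big)\le2e^{-n/1600}.$$

Let $\hat\mu$ range over an $n^{-3}$-net of the ball of radius $n$, which has $n^{O(d)}=e^{o(n)}$ points. For each $\hat\mu$, let $\xi$ be either $1$ or the sign of $Q-\gamma_{\hat\mu}$, for each of the $2^m$ possible outputs $Q$. By a union bound, all these integrals are at most $\varepsilon_0/20$ in absolute value, with probability $1-o(1)$.

Take $\hat\mu$ nearest to $\mu$. Then $\|\gamma-\gamma_{\hat\mu}\|=O(n^{-5/2})$ and $|W|\le d$. Replacing $\gamma_{\hat\mu}$ by $\gamma$ therefore costs $o(\varepsilon_0)$.

*Conclusion.* The choice $\xi=1$ and (9) give $\|\pi-\gamma+W\gamma\|\le\varepsilon_0/20+o(\varepsilon_0)$. So $E=\|Q-\gamma+W\gamma\|$ satisfies
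$$E\le\|Q-\pi\|+\varepsilon_0/20+o(\varepsilon_0).$$
Taking for $\xi$ the sign associated with the message actually sent gives $\|Q-\gamma\|\le E+\varepsilon_0/20+o(\varepsilon_0)$. Hence
$$\frac{\varepsilon_0}4\le\|W\gamma\|\le E+\|Q-\gamma\|\le2\|Q-\pi\|+\frac{3\varepsilon_0}{20}+o(\varepsilon_0).$$
Thus $\|Q-\pi\|_{\rm TV}=\frac12\|Q-\pi\|\ge\varepsilon_0/50$ with probability at least $1/16-o(1)$. ∎

## Appendix D: proof of Proposition 5.2

We again condition on any shared random bits. Let
$$\mathcal T=\big\{t:\ \big|\|t\|^2/d-1\big|\le d^{-2/5}\big\},\qquad H_t=\{z\in\mathcal T:\ z^Tt>b\sqrt d\}.$$
A standard Gaussian vector lies outside $\mathcal T$ with probability $o(n^{-2})$. Since $b^2d^{-2/5}\to0$, the set $H_t$ has Gaussian measure $(1+o(1))/n$, uniformly in $t\in\mathcal T$. By symmetry, $p\{t:z\in H_t\}\le2/n$ for every $z$. Define
$$\Gamma=\{t\in\mathcal T:\ z_i\notin H_t\text{ for all }i\}.$$

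*The posterior is concentrated on $\Gamma$ when all labels are zero.* Fix $\theta\in\mathcal T$, put $b'=b\sqrt d/\|\theta\|$, and let $\phi$ be the standard normal density. The probability that $y_i$ differs from $1_{\{z_i^T\theta>b\sqrt d\}}$ is at most
$$\int e^{-\|\theta\|\,|u-b'|}\phi(u)\,du\le\frac{2\phi(b')}{\|\theta\|-b'}=o(1/n).$$
Let $E$ be the event that all labels are zero. It follows that $\mathbb P(E)\to1/e$, and that $\mathbb E[1_E\,\pi(\Gamma^c)]=\mathbb P(E,\ \theta\notin\Gamma)\to0$.

On $E$, we have $\pi\le p/\mathbb P(E\mid z_1,\dots,z_n)$. The probability that $E$ occurs while this denominator is below $1/10$ is at most $1/10$. Hence, with probability at least $1/e-1/10-o(1)$, we have both $\pi\le10p$ and $\pi(\Gamma)\ge0.9$.

*No output does the same.* For a fixed possible output $Q$, let $Q'$ be the minimum of the measures $Q$ and $10p$. The mean of $Q'(\Gamma)$ is at most $1/e+o(1)$. Changing one $z_i$ changes $Q'(\Gamma)$ by at most $20/n$. McDiarmid's inequality gives
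$$\mathbb P\big(Q'(\Gamma)>1/2\big)\le e^{-n/20000}.$$
So, with probability $1-o(1)$, all $2^m$ outputs satisfy $Q'(\Gamma)\le1/2$.

When $\pi\le10p$, we have $\min(Q,\pi)\le Q'$. Therefore $\|Q-\pi\|_{\rm TV}\ge\pi(\Gamma)-Q'(\Gamma)\ge0.4$, with probability at least $1/4$ for large $n$. ∎

## Appendix E: proof of Proposition 2.1

Convexity is immediate. The squared Hellinger distance is the average over $z$ of its conditional version, so it suffices to check (A2) for fixed $z$.

*Model (1).* Let $K(t)=\|\sqrt\varphi-\sqrt{\varphi(\cdot-t)}\|_2$. This function is even and subadditive. By Prékopa's theorem, $\lambda\mapsto\int\sqrt{\varphi\,\varphi(\cdot-\lambda t)}$ is log-concave. It is also even, so $K(\lambda t)$ is nondecreasing in $|\lambda|$. For $|\lambda|\ge1$, we conclude that
$$K(\lambda t)\le\lceil|\lambda|\rceil K(t)\le2|\lambda|K(t).$$

*Model (2).* In the variable $e=\alpha y-z^T\beta$, the density at $\theta+\lambda(\theta'-\theta)$ is
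$$\varphi_\lambda(e)=(1+\lambda a)\,\varphi\big((1+\lambda a)e+\lambda b\big)$$
when $1+\lambda a>0$, for some $a>-1$ and $b\in\mathbb R$. If $a=0$, we are in the previous case. Otherwise these densities are dilations of $\varphi$ about a common point. The distance $K(s)$ between $\varphi$ and its dilation by $e^s$ is even and subadditive.

For $0<\lambda<1$, log-concavity gives $\varphi_\lambda\ge\varphi_0^{1-\lambda}\varphi_1^\lambda$. The function $x\mapsto1-\int\varphi_0^{1-x}\varphi_1^x$ is concave and nonnegative on $(0,1)$, so it is at most twice its value at $1/2$. Taking $x=\lambda/2$ shows that $K(s')^2\le2K(s)^2$ whenever $|s'|\le|s|$. By subadditivity,
$$K(s')\le\sqrt2\,\lceil|s'/s|\rceil\,K(s)\quad\text{for all }s'.$$

Put $s=\log(1+a)$. If $|\lambda a|\le1/2$, then $|\log(1+\lambda a)|\le2|\lambda||s|$, and (A2) follows.

If $|\lambda a|>1/2$, it is enough to show that $K(s)\ge c\min(1,|a|)$ for a universal $c>0$, since Hellinger distances are at most $\sqrt2$. Let $\sigma_0^2$ and $\sigma_1^2$ be the variances of $\varphi_0$ and $\varphi_1$, whose ratio is $(1+a)^2$. Compare the expectations of $(e-e')^2$ for two independent copies under each density. Log-concave laws have universally bounded kurtosis, so the Cauchy–Schwarz inequality gives
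$$|\sigma_0^2-\sigma_1^2|\le C\,K(s)\max(\sigma_0^2,\sigma_1^2).$$
This is the required bound.

*Assumption (A3).* The squared Hellinger distance is at most the $L^1$ distance. A log-concave density has bounded variation and exponential tails. Its $L^1$ distance from a translate is therefore $O(\|t\|)$. In model (2), $\|\varphi_0-\varphi_1\|_1=O(|a|+|b|)$ for the same reason. Under the stated conditions, both bounds are $O((1+\|z\|)\|\theta-\theta'\|)$. Averaging over $z$ gives (A3). ∎
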